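# On the Exact Cost Complexity of Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost complexity of crowdsourcing counts the requests needed to learn an aggregation function that agrees with the ideal one. Fang, Sun, Chen and Huai gave an upper bound of order $m\epsilon^{-2}\ln(|\mathcal H|/\delta)$ for $m$ workers, disagreement $\epsilon$ and confidence $1-\delta$. Their bound is exponential in $m$ when $\epsilon$ is comparable to the error rate $\eta$ of the ideal function. This work determines the true cost in that regime. For the Dawid–Skene model with any number of classes, under regularity conditions on the worker distribution, the cost is $(\kappa+o(1))m^2$ with an explicit constant $\kappa=\kappa(\epsilon/\eta,\delta)$. The lower bound holds for all adaptive learners, even those given the true answers, and the upper bound needs no true answers. We also prove a finite-sample bound for general score-based aggregation functions, and show that its leading term has the optimal order.

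## 1 Introduction

Crowdsourcing obtains reliable labels from unreliable workers by asking several of them and aggregating their answers. Good aggregation functions depend on the workers' abilities, which must be learned from answers that also cost money.

[Fang *et al.*, 2018] formalizes this expense as the *cost complexity* of crowdsourcing. One hires $m$ workers so that the ideal aggregation function $f$ has error rate at most $\eta$. One then learns a function $h$ from a class $\mathcal H$ that, with probability $1-\delta$, disagrees with $f$ at rate at most $\epsilon$. The main theorem of that paper takes $m$ of order $\ln(1/\eta)$ and gives the cost

$$m\cdot\frac{2}{\epsilon^2(1-2\eta)^2}\ln\frac{2|\mathcal H|}{\delta}.\tag{1}$$

To keep the error rate of $h$ at order $\eta$, one takes $\epsilon$ of order $\eta$, and (1) then exceeds $\eta^{-2}$. No lower bound is given.

Other theoretical efforts follow three lines. The first assumes known abilities: [Gao *et al.*, 2016] finds the exact error exponent, and [Kontorovich and Avital, 2025] gives sharp bounds for binary tasks.

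The second line learns the abilities. [Zhang *et al.*, 2014] estimates each confusion matrix within $O(\sqrt{\ln(m/\delta)/n})$ from $n$ tasks. [Berend and Kontorovich, 2014; Gao *et al.*, 2016] analyze plug-in rules through the sum of the absolute errors of all weights. Keeping that sum bounded with these estimates takes order $m^3\ln m$ requests, and the result is a comparison with an exponential upper bound on the error of $f$. For identically distributed observations and one unknown hypothesis, [Boroumand and Guillén i Fàbregas, 2022] shows that a linear amount of training data preserves the optimal error probabilities up to constant factors.

The third line studies other objectives: labeling with transient workers [Karger *et al.*, 2014; Khetan and Oh, 2016; Ok *et al.*, 2016], or learning a concept from task features [Heinecke and Reyzin, 2019]. To our knowledge, none of these works determines the cost of learning the aggregation function, even up to constants.

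Our contributions are the following.

- We compute the cost complexity of the Dawid–Skene (DS) model with its leading constant, over all adaptive allocations and all output functions (Theorem 1). For $\epsilon$ of order $\eta$, it is of order $\ln^2(1/\eta)$.
- We give a finite-sample bound for general scores (Theorem 2). For $\epsilon\le\eta$ in its range, it is at most $O(m\eta^2)$ times (1).
- We show that the leading term of this bound is optimal in $m$, $\epsilon/\eta$ and $\delta$, and we apply the results to standard aggregation methods.

## 2 The Crowdsourcing Workflow

### 2.1 Task Allocation

Tasks have independent true answers with distribution $\mathcal D=(d_k)$ on $\mathcal A=\{0,\dots,K-1\}$. The worker set $U$ has $m$ members, whose confusion matrices $\pi^1,\dots,\pi^m$ are drawn independently from $\mathcal W$. On a task with truth $k$, worker $i$ answers $l$ with probability $\pi^i_{kl}$. Answers are independent given the truths and the matrices [Dawid and Skene, 1979]. The answer vector $x\in\mathcal A^m$ of such a task therefore has law $P_k(x)=\prod_i\pi^i_{kx_i}$. Put $P=\sum_kd_kP_k$.

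A *request* reveals the answer of one worker to one task. The supply of tasks is unlimited. Throughout we assume:

**(A1)** For some $\rho>0$, all $d_k\ge\rho$, all $\pi_{kl}\ge\rho$ almost surely, and $\mathbb E_{\mathcal W}(\pi_{kk}-\pi_{kl})\ge\rho$ for $l\ne k$.

By Hoeffding's inequality, majority voting among $j$ workers then errs with probability at most $Ke^{-\rho^2j/2}$, averaged over $U$.

### 2.2 Result Inference

The ideal aggregation function is

$$f(x)=\arg\max_kS_k(x),\qquad S_k(x)=\sum_iA_{kx_i}(\pi^i),$$

with ties going to the smallest index. Its error rate and its disagreement with a function $h$ are

$$\eta_U=\sum_kd_kP_k(f\ne k),\qquad L_f(h)=P(h\ne f).$$

We consider a general setting and the DS setting.

**(A2)** The scores $A_{kl}$ are $C^2$ on the set of stochastic matrices. For all $a\ne b$, we have $\mathbb E_{\mathcal W}\sum_l\pi_{al}(A_{bl}-A_{al})<0$, and the contrast $\gamma_{ab}=A_{aa}+A_{bb}-A_{ab}-A_{ba}$ has a density under $\mathcal W$.

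**(A3)** The scores are $A_{kl}=\ln\pi_{kl}$, and $\mathcal W$ has a bounded, almost everywhere continuous density on the $K(K-1)$-dimensional set of stochastic matrices.

Under (A1), condition (A3) implies (A2) once the logarithm is smoothly modified below $\rho$. The letters $c,C$ denote positive constants that may depend on $K,\mathcal D,\mathcal W$ and the scores. We write $N$ for a standard normal variable, with distribution function $\Phi$ and density $\varphi$.

## 3 The Cost Complexity of Crowdsourcing

We measure the learning error in units of $\eta_U$.

**Definition 1.** A learner makes requests adaptively and outputs any function $h:\mathcal A^m\to\mathcal A$. It may use randomness and know $\mathcal D$ and $\mathcal W$. The cost complexity $\mathcal O_m^{\mathcal W}(\theta,\delta)$ is the smallest budget of requests with which some learner achieves

$$\mathbb P\{L_f(h)\le\theta\eta_U\}\ge1-\delta.$$

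The probability includes the draw of $U$.

Treating $\mathcal W$ as prior knowledge follows [Fang *et al.*, 2018]. When $\eta_U\le\eta$, success with $\theta=\epsilon/\eta$ gives their requirement $L_f(h)\le\epsilon$. Success also bounds the error rate of $h$ by $(1+\theta)\eta_U$. We write $\Lambda=\ln(1+\theta)$.

## 4 Main Results

The limiting constant is built from three ingredients, all defined under (A3).

*Hardest pairs.* For a pair of classes $e=\{a,b\}$ with $a<b$, let

$$\psi_e(\pi,t)=\ln\sum_l\pi_{al}^{1-t}\pi_{bl}^t.$$

Its mean under $\mathcal W$ is strictly convex in $t$ and vanishes at $0$ and $1$. Let $t_e\in(0,1)$ be the minimizer and $-I_e$ the minimum. Put $I=\min_eI_e$ and $\mathcal E=\{e:I_e=I\}$. Take a centered Gaussian vector with the covariance of $(\psi_e(\pi,t_e))_{e\in\mathcal E}$, and let $q_e$ be the probability that coordinate $e$ is the largest.

*Price of precision.* Write $t=t_e$ and $Q_l=\pi_{al}^{1-t}\pi_{bl}^t\exp(-\psi_e(\pi,t))$. For $k\in e$ define

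$$u_k=\sum_l\frac{Q_l^2}{\pi_{kl}}-1,\qquad v_k=\sum_l\frac{Q_l(1-Q_l)}{\pi_{kl}},$$

$$R_e(\lambda)=\mathbb E_{\mathcal W}\sum_{k\in e}\sqrt{\lambda u_k+(1-\lambda)v_k},\qquad \Gamma_e(\sigma,s)=\max_{0\le\lambda\le1}\frac{R_e(\lambda)^2}{\lambda\sigma^2+(1-\lambda)s^2}.$$

The function $R_e$ is continuous and positive on $[0,1]$.

*Tolerance.* Let

$$G(r)=\frac{\int_0^r\big(d_a\mathrm e^{-tz}+d_b\mathrm e^{(1-t)z}\big)\,dz}{d_a/t+d_b/(1-t)},\qquad\Psi_s(z)=\mathbb E|G(z+sN)|.$$

The set $\{z:\Psi_s(z)\le\theta\}$ is a possibly empty interval (Lemma 2). Let $\omega_e(s)$ be half its length, and put

$$p_e(\alpha)=\sup\{2\Phi(\omega_e(s)/\sigma)-1:\ \sigma,s>0,\ \Gamma_e(\sigma,s)\le\alpha\}.$$

**Theorem 1.** *Assume (A1) and (A3). For every $\theta>0$ and $\delta\in(0,1/4]$,*

$$\lim_{m\to\infty}\frac{\mathcal O_m^{\mathcal W}(\theta,\delta)}{m^2}=\kappa(\theta,\delta):=\inf\Big\{\alpha>0:\sum_{e\in\mathcal E}q_ep_e(\alpha)\ge1-\delta\Big\}.$$

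*The limit is unchanged if the learner is told the truth of every training task. If $\mathcal E=\{e\}$, as always holds for $K=2$, then with $z_\delta=\Phi^{-1}(1-\delta/2)$,*

$$\kappa(\theta,\delta)=\inf_{s>0:\ \omega_e(s)>0}\Gamma_e\big(\omega_e(s)/z_\delta,\ s\big).\tag{2}$$

**Remarks.** Chernoff's bound, inequality (5) below and the law of large numbers give $\ln\eta_U=-(I+o_P(1))m$. This is the exponent of [Gao *et al.*, 2016]. The cost is therefore $(\kappa+o_P(1))\ln^2(1/\eta_U)/I^2$.

The parameters $\sigma$ and $s$ describe two effects of estimation error. A shift of size $\sigma$ moves the whole decision boundary and determines the confidence. A noise of size $s$ varies between answer vectors and narrows the range $\omega_e(s)$ of harmless shifts.

Before proving Theorem 1, we give the finite-sample bound.

**Theorem 2.** *Assume (A1) and (A2). There are $C_0,c_0,m_0>0$ such that, for $m\ge m_0$, $\theta\ge\mathrm e^{-c_0m}$ and $\mathrm e^{-c_0m}\le\delta\le1/4$,*

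$$\mathcal O_m^{\mathcal W}(\theta,\delta)\le C_0\Big(m^2\,\frac{\Lambda+\ln(1/\delta)}{\Lambda^2}+m\ln\frac1\delta\Big).\tag{3}$$

*It suffices to give all workers the same tasks, label the tasks by majority voting, and plug the empirical confusion matrices into the scores.*

The proof combines the tilting method of [Bahadur and Rao, 1960] with a margin argument in the style of [Audibert and Tsybakov, 2007]. Let $M(x)$ be the gap between the two largest scores $S_k(x)$.

**Lemma 1.** *Under (A1) and (A2), for large $m$ and with probability at least $1-\mathrm e^{-cm}$ over $U$,*

$$P(M\le r)\le C_1r\,\mathrm e^{C_1r}\eta_U\qquad\text{for all }r\ge\mathrm e^{-cm}.$$

*Proof.* Let $Q$ be a product law on $\mathcal A^m$ whose marginal probabilities are bounded below by a constant. Expand the squared modulus of each factor of the characteristic function, and keep only the contribution of the answers $a,b$. This gives

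$$\big|\mathbb E_Q\mathrm e^{\mathrm i\zeta(S_b-S_a)}\big|\le\chi_{ab}(\zeta):=\exp\Big(-c\sum_i\big(1-\cos(\zeta\gamma_{ab}(\pi^i))\big)\Big).\tag{4}$$

We discard finitely many events of exponentially small probability below. By Hoeffding's inequality, $\sum_i\gamma_{ab}(\pi^i)^2\ge cm$. Hence $\chi_{ab}(\zeta)\le\mathrm e^{-cm\zeta^2}$ for $|\zeta|$ below a constant $\zeta_0$.

Since $\gamma_{ab}$ has a density, $\sup_{|\zeta|\ge\zeta_0}\mathbb E\cos(\zeta\gamma_{ab})<1$. So $\mathbb E\chi_{ab}(\zeta)\le\mathrm e^{-3c'm}$ for these $\zeta$ and some $c'>0$. By Markov's inequality, the integral of $\chi_{ab}$ over $\zeta_0\le|\zeta|\le\mathrm e^{c'm}$ is at most $\mathrm e^{-c'm}$.

The inequality of [Esseen, 1966] states that $\mathbb P(|X|\le r)\le Cr\int_{-1/r}^{1/r}|\mathbb E\mathrm e^{\mathrm i\zeta X}|\,d\zeta$. Thus, simultaneously for all such $Q$,

$$Q(|S_a-S_b|\le r)\le Cr/\sqrt m\qquad(r\ge\mathrm e^{-c'm}).$$

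Fix $y\ne b$ and put $B(t)=\mathbb E_{P_y}\mathrm e^{t(S_b-S_y)}$. The derivative of $\ln B$ is a sum of $m$ bounded i.i.d. terms. Their mean is negative at $t=0$ by (A2). As $t\to\infty$ it tends to $\mathbb E\max_l(A_{bl}-A_{yl})$, which is positive by (A2) with the two classes exchanged. By Hoeffding's inequality, the minimizer $t$ of $B$ lies in a fixed compact subset of $(0,\infty)$.

Take $Q=P_y\mathrm e^{t(S_b-S_y)}/B(t)$. Under $Q$, the variable $S_b-S_y$ has mean zero, variance of order $m$ and bounded independent summands. The Berry–Esseen theorem gives $Q(0<S_b-S_y\le C)\ge c/\sqrt m$ for a large constant $C$. Therefore

$$\eta_U\ge\rho P_y(S_b>S_y)\ge cB(t)/\sqrt m.\tag{5}$$

Suppose the truth is $y$ and $M\le r$. The top two classes can be named $a,b$ with $b\ne y$. Then $|S_a-S_b|\le r$ and $S_b-S_y\ge-r$. This event has $P_y$-probability at most $B(t)\mathrm e^{tr}Cr/\sqrt m$. Apply (5) and sum over $y,a,b$. □

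*Proof of Theorem 2.* Use $n$ tasks, where $n$ is the right side of (3) divided by $m$ and rounded down. Take $c_0$ small and $C_0,m_0$ large, so that $n\le\mathrm e^{3c_0m}$. Each of the following then has probability at most $\delta/4$:

- majority voting mislabels some task;
- some class has fewer than $\rho n/2$ tasks;
- the conclusion of Lemma 1 fails.

It suffices to analyze the learner that uses the true labels, conditionally on labels and a set $U$ that avoid the last two events.

Let $\tilde S_k$ be the plug-in scores and put $r=\Lambda/(2C_1)$. The empirical matrices are unbiased, so Taylor's formula gives $|\mathbb E\tilde S_k(x)-S_k(x)|\le Cm/n\le r/4$. Each of the $mn$ independent answers changes $\tilde S_k(x)$ by at most $C/n$.

If $M(x)>jr$ with $j\ge1$ and $h(x)\ne f(x)$, then some $\tilde S_k(x)$ is at least $jr/4$ from its mean. McDiarmid's inequality bounds the probability of this by

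$$2K\exp(-cj^2r^2n/m)\le2K\mathrm e^{-j\Lambda/2}\delta^{C_2j},$$

where $C_2$ can be made arbitrarily large by increasing $C_0$.

Since $\Lambda\mathrm e^{\Lambda/2}\le\mathrm e^\Lambda-1=\theta$, Lemma 1 gives

$$P(M\le(j+1)r)\le(j+1)\mathrm e^{j\Lambda/2}\,\theta\eta_U/2\qquad(j\ge0).$$

So $\{M\le r\}$ contributes at most $\theta\eta_U/2$ to $L_f(h)$. The expected contribution of $\{M>r\}$ is at most

$$\frac{\theta\eta_U}2\cdot2K\sum_{j\ge1}(j+1)\delta^{C_2j}\le\frac{\theta\eta_U}2\cdot\frac\delta4.$$

Markov's inequality finishes the proof. □

Theorem 1 needs three more lemmas, and we assume (A1) and (A3) for the rest of this section. The first lemma solves the limiting decision problem, using the variation-diminishing property of the Gaussian kernel [Karlin, 1968]. Fix a pair and drop its index. For measurable $g:\mathbb R\to[0,1]$ let

$$J_g(z)=\int G'(r)\,\mathbb E\big|g(r-z-sN)-\mathbf I(r>0)\big|\,dr.$$

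For the threshold $g_\tau(r)=\mathbf I(r>\tau)$, this equals $\Psi_s(\tau+z)$.

**Lemma 2.** *Let $s>0$.*

1. *$\Psi_s'$ is negative to the left of a unique zero and positive to its right.*
2. *For every $g$, the set $\{J_g\le\theta\}$ has diameter at most $2\omega(s)$.*
3. *$\omega$ is nonincreasing. If $\omega(s)>0$, then $\omega(s)\le C\Lambda$ and $s^2\le C\Lambda$.*

*Proof.* Let $F$ have at most exponential growth and not vanish almost everywhere. Suppose $F\le0$ to the left of $r_0$ and $F\ge0$ to its right. Then

$$\mathrm e^{(z-r_0)^2/2s^2}\,\mathbb EF(z+sN)=\mathbb E\big[F(r_0+sN)\,\mathrm e^{N(z-r_0)/s}\big]$$

is strictly increasing in $z$. So the smoothed function $\mathbb EF(z+sN)$ has at most one zero, where it passes from negative to positive.

Apply this to $H(r)=\operatorname{sgn}(r)G'(r)$, whose smoothing is $\Psi_s'$. Since $|G(r)|\ge\mathrm e^{c|r|}-1$, we also have

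$$1+\Psi_s(z)\ge\exp(c|z|+c^2s^2/2).$$

These facts prove part 1 and the two bounds in part 3.

For part 2, let $z_1<z_2$ satisfy $J_g(z_1),J_g(z_2)\le\theta$. By part 1, there is a $\tau$ with $\Psi_s(\tau+z_1)=\Psi_s(\tau+z_2)$, and the slopes at these two points have opposite signs. Choose $\lambda\in(0,1)$ so that

$$F_s(r)=\lambda\Psi_s'(r+z_1)+(1-\lambda)\Psi_s'(r+z_2)$$

vanishes at $\tau$.

Now $F_s$ is the smoothing of $\lambda H(r+z_1)+(1-\lambda)H(r+z_2)$. That function is negative for $r<-z_2$ and positive for $r>-z_1$. In between, its sign is that of $(1-\lambda)G'(r+z_2)/G'(r+z_1)-\lambda$, which is nondecreasing because $G'$ is log-convex. Hence $F_s(r)$ has the sign of $r-\tau$.

Fubini's theorem, justified by the finiteness of the losses, gives

$$\lambda J_g(z_1)+(1-\lambda)J_g(z_2)-\Psi_s(\tau+z_1)=\int(g_\tau-g)F_s\ge0.$$

Both $\tau+z_1$ and $\tau+z_2$ thus lie in $\{\Psi_s\le\theta\}$, which proves part 2.

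Finally, let $s'>s$ and $g(r)=\Phi(r/\sqrt{s'^2-s^2})$. Then $J_g=\Psi_{s'}$, so part 2 gives $\omega(s')\le\omega(s)$. □

Next we describe what a learner can know. Fix $\beta>0$, on which constants may now depend. A *labeled experiment* sees all truths, first gives each worker $\lceil\beta m\rceil$ tasks of each class, and then continues adaptively within a finite budget. Let $\mathcal T$ be its transcript, and let $n_{ik}$ count the answers of worker $i$ on class $k$.

The allocation rule contributes no parameter-dependent factor to the likelihood. Given $\mathcal T$, the matrices $\pi^i$ are therefore independent, each with the usual multinomial posterior. Define

$$\hat\pi^i_{kl}=\exp\mathbb E[\ln\pi^i_{kl}\mid\mathcal T],\qquad\xi^i_{kl}=\ln(\pi^i_{kl}/\hat\pi^i_{kl}),\qquad\hat P_k(x)=\prod_i\hat\pi^i_{kx_i}.$$

The entries of $\hat\pi^i$ are at least $\rho$ and its rows sum to at most one. The formulas for $\psi_e,u_k,v_k$ extend to such matrices, and $u_k\ge0$ by Cauchy–Schwarz.

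Let $\Sigma_i$ be the block-diagonal matrix with blocks $(\operatorname{diag}(1/\hat\pi^i_{k\cdot})-\mathbf 1\mathbf 1^\top)/n_{ik}$. Put

$$\hat B_e=\min_{0\le t\le1}\exp\sum_i\psi_e(\hat\pi^i,t),$$

and let $\hat e$ maximize $\hat B_e$. A deterministic sequence of transcripts, indexed by $m\to\infty$, is *regular* if:

- **(R1)** the empirical distribution of the $\hat\pi^i$ converges weakly to $\mathcal W$;
- **(R2)** $\sum_i\mathbb E[\|\xi^i\|^4\mid\mathcal T]\to0$ and $\sum_i\|\operatorname{Cov}(\xi^i\mid\mathcal T)-\Sigma_i\|\to0$;
- **(R3)** $\hat e\in\mathcal E$ and $\sqrt m\sum_{e\ne\hat e}\hat B_e/\hat B_{\hat e}\to0$.

**Lemma 3.** *For any sequence of labeled experiments there are sets $\Omega_m$ of transcripts, with probability tending to one, such that every sequence $\mathcal T_m\in\Omega_m$ is regular. Moreover $\mathbb P(\hat e=e^*)\to1$, where $e^*$ depends only on $U$ and $\mathbb P(e^*=e)\to q_e$ for $e\in\mathcal E$.*

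*Proof.* It suffices to establish (R1)–(R3) in probability. Represent the answers of each worker on each class as successive terms of a sequence that is i.i.d. given $U$.

The logarithms of the first-stage frequencies, clipped below at $\rho$, estimate $\ln\pi^i$ with fourth-moment error $O(m^{-2})$. Conditional Jensen's inequality then gives

$$\mathbb E\|\xi^i\|^4\le C/m^2.\tag{6}$$

This proves (R1) and the first part of (R2).

Almost surely, a worker's matrix $\pi^\circ$ is a point where the prior density is positive and continuous. Take any counts $n_k\to\infty$. By the strong law, the corresponding frequencies $\bar\pi$ tend to $\pi^\circ$. The posterior density is proportional to the prior times $\exp(-\sum_kn_k\mathrm{KL}(\bar\pi_k\|\pi_k))$.

In the variables $\sqrt{n_k}(\pi_k-\bar\pi_k)$, this expression converges pointwise to a positive multiple of a Gaussian density with independent blocks of covariance $\operatorname{diag}(\pi_k^\circ)-\pi_k^\circ\pi_k^{\circ\top}$. Pinsker's inequality and the bounded prior give a Gaussian dominating function, so all moments converge. Thus $\hat\pi\to\pi^\circ$. The posterior covariance of $(\sqrt{n_k}\ln\pi_k)_k$ tends to the block-diagonal matrix with blocks $\operatorname{diag}(1/\pi^\circ_k)-\mathbf 1\mathbf 1^\top$.

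Consequently, the supremum of $m\|\operatorname{Cov}(\xi^i\mid\mathcal T)-\Sigma_i\|$ over all counts $n_{ik}\ge\beta m$ tends to zero almost surely. Its law does not depend on $i$. At the actual counts these variables are bounded in $L^2$ by (6), so they tend to zero in $L^1$ uniformly in $i$. This completes (R2).

For any smooth $F$, we have $\sum_i(F(\pi^i)-F(\hat\pi^i))=O_P(1)$. Indeed, the terms linear in $\xi^i$ are conditionally independent and centered, and (6) controls both their variance and the remainders.

Put $T_e=\sum_i\psi_e(\pi^i,t_e)$. The function $t\mapsto\sum_i\psi_e(\hat\pi^i,t)$ therefore has value $T_e+O_P(1)$ and slope $O_P(\sqrt m)$ at $t_e$. By (R1), its second derivative on $[0,1]$ is at least $cm$ with probability tending to one. Hence $\ln\hat B_e=T_e+O_P(1)$.

For $e\ne e'$, the difference $\psi_e(\pi,t_e)-\psi_{e'}(\pi,t_{e'})$ is strictly concave in a row indexed by $e\setminus e'$. It therefore has positive variance under $\mathcal W$. Let $e^*$ maximize $T_e$. By the central limit theorem, $\mathbb P(e^*=e)\to q_e$ for $e\in\mathcal E$, and $T_{e^*}$ exceeds all other $T_e$ by $m^{1/3}$ with probability tending to one. This proves (R3) and the last assertion. □

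The transcript matters only through $\hat e$ and the two numbers

$$\sigma_m^2=\sum_i\sum_{k\in\hat e}\frac{u_k(\hat\pi^i)}{n_{ik}},\qquad s_m^2=\sum_i\sum_{k\in\hat e}\frac{v_k(\hat\pi^i)}{n_{ik}},$$

as the next lemma shows. Both are bounded because $n_{ik}\ge\beta m$.

**Lemma 4.** *Take a regular sequence with $\hat e=e=\{a,b\}$, $a<b$, and $(\sigma_m,s_m)\to(\sigma,s)\in(0,\infty)^2$. Then*

$$\max_h\ \mathbb P\{L_f(h)\le\theta\eta_U\mid\mathcal T_m\}\to2\Phi(\omega_e(s)/\sigma)-1.$$

*The same limit holds when $h$ is restricted to the rules $h_\tau=\arg\max_k\{\ln\hat P_k-\tau\mathbf I(k=b)\}$, $\tau\in\mathbb R$.*

*Proof.* All randomness is that of the posterior, and we may pass to subsequences.

Consider sums $X=\sum_i\langle c_i,\xi^i\rangle$ with uniformly bounded deterministic coefficients. Their summands are independent, centered and bounded, and their total variance is bounded by (R2). Hence

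$$\mathbb E\,\mathrm e^{A|X|}\le C_A\qquad\text{for every }A>0.\tag{7}$$

By (R2) and Lyapunov's theorem, finitely many such sums are jointly asymptotically Gaussian whenever their covariance matrix converges.

*Step 1: a local limit theorem.* Let $\hat t$ attain $\hat B_e$. By (R1), $\hat t\to t=t_e$. Define

$$\hat S=\ln(\hat P_b/\hat P_a),\qquad\hat Q=\hat P_a^{1-\hat t}\hat P_b^{\hat t}/\hat B_e.$$

Under the product law $\hat Q$, the variable $\hat S$ has mean zero and variance $V$ of order $m$. Put $Q^*=\sqrt V\,\hat Q/\varphi(0)$. By the Berry–Esseen theorem,

$$\sup_rQ^*(r\le\hat S\le r+1)\le C.\tag{8}$$

By (4) applied to the $\hat\pi^i$, and by (R1), the characteristic function of $\hat S$ is bounded by $\mathrm e^{-cm\zeta^2}$ near zero. It is exponentially small on each compact set that avoids zero. Its value at $\zeta/\sqrt V$ tends to $\mathrm e^{-\zeta^2/2}$.

Fourier inversion now gives $\sum_xQ^*(x)F(\hat S(x))\to\int F$ for every continuous integrable $F$ with compactly supported Fourier transform. These functions determine vague convergence [Breiman, 1968, Chapter 10]. So the image of $Q^*$ under $\hat S$ converges vaguely to Lebesgue measure.

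*Step 2: separating the common shift.* Let $\Delta_k(x)=\sum_i\xi^i_{kx_i}$. Write

$$\Delta_b-\Delta_a=Z+D(x),\qquad(1-\hat t)\Delta_a+\hat t\Delta_b=Z'+Y(x),$$

where $Z$ and $Z'$ are the $\hat Q$-averages over $x$. The true log-likelihood ratio is $S=\ln(P_b/P_a)=\hat S+Z+D$. With $b_m=\hat B_e\mathrm e^{Z'}\varphi(0)/\sqrt V$, we have exactly

$$P_a=b_mQ^*\mathrm e^{Y-\hat tS},\qquad P_b=b_mQ^*\mathrm e^{Y+(1-\hat t)S}.\tag{9}$$

By (R2), we may compute covariances from $\Sigma_i$ with an error $o(1)$ that is uniform in $x$. This gives $\operatorname{Var}Z\to\sigma^2$ and $\sum_x\hat Q(x)\operatorname{Var}D(x)\to s^2$. In particular, $Z$ converges in law to a centered Gaussian $Z_\infty$ of variance $\sigma^2$.

Along a subsequence, the $\hat Q$-average of the covariance matrix of $(D(x),Y(x))$ converges. Let $(D_\infty,Y_\infty)$ be centered Gaussian with the limiting covariance, and put $\mu=\operatorname{Cov}(D_\infty,Y_\infty)$.

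*Step 3: the remaining noise averages out on every set.* Let $\mathcal X_m\subseteq\mathcal A^m$ be arbitrary deterministic sets. By Step 1, along a subsequence the image of $Q^*|_{\mathcal X_m}$ under $\hat S$ converges vaguely to $g(r)\,dr$ for some $0\le g\le1$.

For continuous, compactly supported $F$ on $\mathbb R^3$, put $\bar F(r)=\mathbb EF(r,D_\infty,Y_\infty)$. We claim that

$$\sum_{x\in\mathcal X_m}Q^*(x)F(\hat S(x),D(x),Y(x))\to\int g\bar F\qquad\text{in }L^2.\tag{10}$$

Draw $x,x'$ independently from $\hat Q$, and consider the posterior covariance matrix of $(D(x),Y(x),D(x'),Y(x'))$. Up to a uniform $o(1)$, each entry is a sum of $m$ independent terms of size $O(1/m)$. The entries linking $x$ with $x'$ have mean zero, because $D$ and $Y$ are centered under $\hat Q$.

By Hoeffding's inequality, these sums are within $m^{-1/4}$ of their means except with probability $C\mathrm e^{-c\sqrt m}$. The exceptional pairs have $Q^*\otimes Q^*$-mass $o(1)$, since the total mass is $O(m)$. Uniformly over the other pairs, the four variables converge in law to two independent copies of $(D_\infty,Y_\infty)$.

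Put $F_x=F(\hat S(x),D(x),Y(x))-\bar F(\hat S(x))$. Then $\mathbb EF_xF_{x'}\to0$ uniformly over the nonexceptional pairs. Also, $F_x$ is bounded, and by (8) it vanishes outside a set of bounded $Q^*$-mass. Hence $\mathbb E(\sum_{x\in\mathcal X_m}Q^*(x)F_x)^2\to0$, which proves (10). The same holds for the complement of $\mathcal X_m$, with $1-g$ in place of $g$.

*Step 4: the two-class losses.* Define

$$\eta^{(2)}=d_aP_a(S>0)+d_bP_b(S\le0),\qquad L^{(2)}(\mathcal X)=(d_aP_a+d_bP_b)\big(\mathcal X\,\triangle\,\{S>0\}\big).$$

By (9), after division by $b_m$ these are integrals against the random measures in (10). Those measures have deterministic limits, so they converge jointly with $Z$. By Skorokhod's representation, we may take this convergence to be almost sure.

The integrands are nonnegative and converge locally uniformly off the plane $\hat S+Z_\infty+D=0$, which is null for the limiting measures. Weighting by $\mathrm e^{Y_\infty}$ changes the law of $D_\infty$ to that of $\mu+sN$. With $c_*=(d_a/t+d_b/(1-t))\,\mathbb E\mathrm e^{Y_\infty}$, truncation to compact sets therefore gives

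$$\liminf L^{(2)}(\mathcal X_m)/b_m\ge c_*J_g(Z_\infty+\mu).\tag{11}$$

For fixed $\tau$, we further have, in probability,

$$\eta^{(2)}/b_m\to c_*,\qquad L^{(2)}(\{\hat S>\tau\})/b_m\to c_*\Psi_s(\tau+Z_\infty+\mu).\tag{12}$$

To justify (12), we must control the tails. Disagreement between $\{\hat S>\tau\}$ and $\{S>0\}$ forces $|\hat S|\le|\tau|+|Z|+|D|$. So on $\{|Z|\le A\}$, both integrands are at most $C_{A,\tau}\exp(-c|\hat S|+C|D|+C|Y|)$. By (7) and (8), the expected $Q^*$-integral of this bound over $\{|\hat S|+|D|+|Y|>T\}$ tends to zero as $T\to\infty$, uniformly in $m$. Since $Z$ is tight, (12) follows.

*Step 5: the other classes.* Let $\{k,k'\}\ne e$. By Chernoff's bound and (7), both $P_k(P_{k'}\ge P_k)$ and $P_k(\hat P_{k'}\ge\mathrm e^{-|\tau|}\hat P_k)$ have expectation $O(\hat B_{\{k,k'\}})$. By (R3) and the tightness of $Z'$, they are $o_P(b_m)$. So every mistake of $f$ or $h_\tau$ other than confusing $a$ with $b$ is negligible. For any sequence of functions $h$, it follows that

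$$\eta_U=\eta^{(2)}+o_P(b_m),\qquad L_f(h)\ge L^{(2)}(\{h=b\})-o_P(b_m),$$

$$L_f(h_\tau)=L^{(2)}(\{\hat S>\tau\})+o_P(b_m).$$

Take $\mathcal X_m=\{h=b\}$. By (11) and (12), the upper limit of the success probability is at most $\mathbb P\{J_g(Z_\infty+\mu)\le\theta\}$. By Lemma 2, this is at most $2\Phi(\omega_e(s)/\sigma)-1$.

If $\omega_e(s)>0$, choose $\tau$ so that $\tau+\mu$ is the midpoint of $\{\Psi_s\le\theta\}$. By (12) and part 1 of Lemma 2, $h_\tau$ attains this value. If $\omega_e(s)=0$, there is nothing more to prove. □

*Proof of Theorem 1.* **Lower bound.** Suppose that, for infinitely many $m$, a learner succeeds with probability $1-\delta$ using $\alpha m^2$ requests. Give it all truths and a free first stage, so that it becomes a labeled experiment. Then $\sum_i\sum_{k\in\hat e}n_{ik}\le(\alpha+2\beta+o(1))m^2$. For every $\lambda\in[0,1]$, Cauchy–Schwarz gives

$$\big(\lambda\sigma_m^2+(1-\lambda)s_m^2\big)\sum_i\sum_{k\in\hat e}n_{ik}\ge\Big(\sum_i\sum_{k\in\hat e}\sqrt{\lambda u_k(\hat\pi^i)+(1-\lambda)v_k(\hat\pi^i)}\Big)^2.$$

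Along a regular sequence with $\hat e=e$, the right side is $(R_e(\lambda)^2+o(1))m^2$. So every limit point $(\sigma,s)$ is positive and satisfies $\Gamma_e(\sigma,s)\le\alpha+2\beta$.

By Lemma 4, the conditional success probability is at most $p_{\hat e}(\alpha+2\beta)+o(1)$, uniformly on $\Omega_m$. By Lemma 3, $1-\delta\le\sum_eq_ep_e(\alpha+2\beta)$. Hence $\alpha+2\beta\ge\kappa$, and we let $\beta\to0$.

**Upper bound.** Let $\kappa<\alpha_1<\alpha$. Scaling $(\sigma,s)$ by $r<1$ multiplies $\Gamma_e$ by $r^{-2}$ and multiplies $\omega_e(s)/\sigma$ by at least $r^{-1}$. At any fixed budget the latter ratio is bounded, by Lemma 2 and $R_e(1)>0$. So $p_e$ is strictly increasing wherever it is positive, and $\sum_eq_ep_e(\alpha_1)>1-\delta$. Choose $(\sigma_e,s_e)$ for $e\in\mathcal E$ with

$$\Gamma_e(\sigma_e,s_e)\le\alpha_1,\qquad\sum_eq_e\big(2\Phi(\omega_e(s_e)/\sigma_e)-1\big)>1-\delta.\tag{13}$$

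We realize each target by a square-root allocation, as in stratified sampling [Neyman, 1934]. Replace $u_k$ by $u_k+\varepsilon$ in the definitions of $R_e$ and $\Gamma_e(\sigma_e,s_e)$, and call the results $R$ and $\Gamma$. For small $\varepsilon>0$, we have $\Gamma<\alpha$ and $R$ is smooth on $[0,1]$. Let $\lambda_0$ attain the maximum defining $\Gamma$, and put

$$\nu_k(\pi)=\frac{\Gamma}{R(\lambda_0)}\sqrt{\lambda_0(u_k+\varepsilon)+(1-\lambda_0)v_k}\qquad(k\in e).$$

These functions are continuous, bounded and bounded away from zero, and $\mathbb E\sum_k\nu_k=\Gamma$.

Direct differentiation shows that the affine function $\lambda\mapsto\mathbb E\sum_k(\lambda(u_k+\varepsilon)+(1-\lambda)v_k)/\nu_k$ is the tangent to $R^2/\Gamma$ at $\lambda_0$. The affine function $\lambda\sigma_e^2+(1-\lambda)s_e^2$ lies above $R^2/\Gamma$ on $[0,1]$ and touches it at $\lambda_0$. It therefore lies above that tangent on $[0,1]$. Evaluating at the endpoints gives

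$$\mathbb E\sum_{k\in e}u_k/\nu_k\le\sigma_e^2,\qquad\mathbb E\sum_{k\in e}v_k/\nu_k\le s_e^2.\tag{14}$$

Choose $\beta$ below all values of the $\nu_k$, with $\Gamma+K\beta<\alpha$ for every $e\in\mathcal E$. Run the first stage, and let $\tilde e$ and $\tilde\pi^i$ be the values of $\hat e$ and $\hat\pi^i$ computed from it. For $k\in\tilde e$, raise the counts to $n_{ik}=\lceil m\nu_k(\tilde\pi^i)\rceil$. Skip this second stage if $\tilde e\notin\mathcal E$ or if the total would exceed $\alpha m^2$. Both events have vanishing probability. Finally, output the rule $h_\tau$ with the largest posterior success probability.

Lemma 3 applies to both transcripts, so $\tilde e=\hat e=e^*$ with probability tending to one. By (6) and the law of large numbers, on $\{e^*=e\}$ the pair $(\sigma_m^2,s_m^2)$ converges in probability to the left sides of (14). Lemma 4, the monotonicity of $\omega_e$ and (13) show that the lower limit of the success probability exceeds $1-\delta$.

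It remains to remove the true labels. The experiment needs only the first $O(m)$ tasks of each class. With probability tending to one, these occur among the first $Cm$ tasks. Label those tasks by majority voting among $\lceil\sqrt m\rceil$ workers. This costs $O(m^{3/2})$ requests, and all labels are correct with probability tending to one.

Run the experiment with these labels, using an answer already bought only when the experiment asks for it. With probability tending to one, the output equals that of the labeled experiment. Hence $\limsup\mathcal O_m^{\mathcal W}/m^2\le\alpha$.

**Formula (2).** If $\Gamma_e(\omega_e(s)/z_\delta,s)\le\alpha$, then $p_e(\alpha)\ge1-\delta$. Conversely, for $\alpha_1>\kappa$, (13) gives $\sigma_e<\omega_e(s_e)/z_\delta$. Since $\Gamma_e$ is nonincreasing in $\sigma$, the infimum in (2) is at most $\alpha_1$. □

The two theorems together show that the leading term of (3) cannot be improved.

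**Corollary 1.** *Under (A1) and (A3), uniformly in $\theta>0$ and $\delta\in(0,1/4]$,*

$$\kappa(\theta,\delta)=\Theta\Big(\frac1{\ln(1+\theta)}+\frac{\ln(1/\delta)}{\ln^2(1+\theta)}\Big).$$

*Proof.* Divide (3) by $m^2$ and let $m\to\infty$ to obtain the upper bound.

If $\alpha>\kappa$, some $e$ has $p_e(\alpha)\ge1-\delta$. So some $(\sigma,s)$ satisfies $\Gamma_e(\sigma,s)\le\alpha$ and $\omega_e(s)/\sigma\ge\Phi^{-1}(1-\delta)\ge c\sqrt{\ln(1/\delta)}$. By part 3 of Lemma 2,

$$\alpha\ge\max\Big\{\frac{R_e(0)^2}{s^2},\frac{R_e(1)^2}{\sigma^2}\Big\}\ge c\max\Big\{\frac1\Lambda,\frac{\ln(1/\delta)}{\Lambda^2}\Big\}.\qquad\square$$

## 5 Case Studies

### 5.1 Weighted Voting and the Homogeneous Model

Majority voting has no parameters to learn. The other two methods studied in [Fang *et al.*, 2018] are weighted majority voting (WMV) and the homogeneous DS model (HDS). Each worker has an accuracy $w$ and spreads errors evenly. The scores are $A_{kl}=\phi(w)\mathbf I(k=l)$, with $\phi(w)=w$ for WMV and $\phi(w)=\ln\frac{(K-1)w}{1-w}$ for HDS.

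**Corollary 2.** *Suppose all $d_k>0$, $w$ has a density with compact support in $(0,1)$, and $\mathbb Ew>1/K$. Then the conclusion of Theorem 2 holds for WMV and HDS.*

*Proof.* Condition (A1) is immediate. For a general matrix, let $w$ be its mean diagonal entry, and extend $\phi$ smoothly from the support to $[0,1]$. The contrast $2\phi(w)$ has a density.

The expectation in (A2) equals $-\mathbb E[\phi(w)(Kw-1)]/(K-1)$. For WMV it is negative because $K\mathbb Ew^2\ge K(\mathbb Ew)^2>\mathbb Ew$. For HDS it is negative because $\phi(w)$ has the sign of $Kw-1$. □

### 5.2 Closed Forms for the Dawid–Skene Model

**Corollary 3.** *Assume (A1), (A3) and $\mathcal E=\{e\}$. Then*

$$\kappa\sim\frac{8R_e(1)^2\ln(1/\delta)}{\big(G^{-1}(\theta)-G^{-1}(-\theta)\big)^2}\quad(\delta\to0,\ \theta\text{ fixed}),$$

$$\kappa\sim\frac{t_e(1-t_e)R_e(0)^2}{2\ln\theta}\quad(\theta\to\infty,\ \delta\text{ fixed}).$$

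*Proof.* We have $\Gamma_e(\sigma,s)\ge\max\{R_e(1)^2/\sigma^2,R_e(0)^2/s^2\}$. By continuity of $R_e$, it is asymptotic to the first term when $\sigma/s\to0$ and to the second when $s/\sigma\to0$.

As $s\downarrow0$, $2\omega_e(s)$ increases to $G^{-1}(\theta)-G^{-1}(-\theta)$. Since $z_\delta^2\sim2\ln(1/\delta)$, formula (2) gives the first lower bound. Taking $s$ fixed and arbitrarily small matches it.

Next, $1+|G(r)|$ is within constant factors of $\mathrm e^{-tr}+\mathrm e^{(1-t)r}$. Taking Gaussian expectations shows that $\{\Psi_s\le\theta\}$ contains, and is contained in, intervals of the form

$$\Big[-\frac\Lambda t+\frac{ts^2}2+O(1),\ \ \frac\Lambda{1-t}-\frac{(1-t)s^2}2+O(1)\Big].$$

So $\omega_e(s)>0$ forces $s^2\le2\Lambda/(t(1-t))+O(1)$, which gives the second lower bound. For $s^2=(1-\varepsilon)2\Lambda/(t(1-t))$, the half-length $\omega_e(s)$ is of order $\varepsilon\Lambda$, so $s/\omega_e(s)\to0$. Substitute this in (2) and let $\varepsilon\to0$. □

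## 6 Conclusion

Learning the DS aggregation function to within a fixed multiple of its own error rate costs $(\kappa+o(1))m^2$ requests. Adaptive allocation, true labels and arbitrary output functions cannot lower this constant. The earlier bound (1) is exponential in $m$ at the same accuracy.

The results use positivity and density conditions that [Fang *et al.*, 2018] does not state, and they treat $K$ and $\mathcal W$ as fixed. The exact constant is proved for fixed $\theta$ and $\delta$, and the finite-sample bound for $\theta,\delta\ge\mathrm e^{-c_0m}$. For WMV and HDS we prove only the upper bound.

## References

[Audibert and Tsybakov, 2007] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2), 2007.

[Bahadur and Rao, 1960] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Annals of Mathematical Statistics*, 31(4), 1960.

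[Berend and Kontorovich, 2014] D. Berend and A. Kontorovich. Consistency of weighted majority votes. In *NIPS*, 2014. arXiv:1312.0451.

[Boroumand and Guillén i Fàbregas, 2022] P. Boroumand and A. Guillén i Fàbregas. Universal Neyman–Pearson classification with a known hypothesis. arXiv:2206.11700, 2022.

[Breiman, 1968] L. Breiman. *Probability*. Addison-Wesley, 1968.

[Dawid and Skene, 1979] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28(1), 1979.

[Esseen, 1966] C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 5, 1966.

[Fang *et al.*, 2018] Y. Fang, H. Sun, P. Chen, and J. Huai. On the cost complexity of crowdsourcing. In *IJCAI*, pages 1531–1537, 2018.

[Gao *et al.*, 2016] C. Gao, Y. Lu, and D. Zhou. Exact exponent in optimal rates for crowdsourcing. In *ICML*, pages 603–611, 2016.

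[Heinecke and Reyzin, 2019] S. Heinecke and L. Reyzin. Crowdsourced PAC learning under classification noise. arXiv:1902.04629, 2019.

[Karger *et al.*, 2014] D. R. Karger, S. Oh, and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 62(1), 2014.

[Karlin, 1968] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[Khetan and Oh, 2016] A. Khetan and S. Oh. Achieving budget-optimality with adaptive schemes in crowdsourcing. In *NIPS*, 2016.

[Kontorovich and Avital, 2025] A. Kontorovich and A. Avital. Sharp bounds on aggregate expert error. In *ALT*, 2025. arXiv:2407.16642.

[Neyman, 1934] J. Neyman. On the two different aspects of the representative method. *Journal of the Royal Statistical Society*, 97(4), 1934.

[Ok *et al.*, 2016] J. Ok, S. Oh, J. Shin, and Y. Yi. Optimal inference in crowdsourced classification via belief propagation. arXiv:1602.03619, 2016.

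[Zhang *et al.*, 2014] Y. Zhang, X. Chen, D. Zhou, and M. I. Jordan. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. In *NIPS*, 2014.
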